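\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cA}{\mathcal A}
\newcommand{\dd}{\,\mathrm d}

\title{The State Cost of Long Memory: An Elementary Proof of the Square-Log Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many linear states does a forecaster need when the predictive memory decays like a power of the lag?
Song (2026) showed that the best excess risk with $r$ states is $e^{-\Theta(\sqrt r)}$, so that risk $\tau$ costs $\Theta(\log^2(1/\tau))$ states.
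That proof imports Widom's spectral asymptotics for Hankel operators and the Beylkin--Monz\'on approximation theorem, and it needs two further arguments for analytic Laplace mixtures.
We prove the whole theorem in about two pages without these inputs.
The lower bound inspects one matrix of order $r+1$, formed at geometrically spaced lags, and rests on a one-line algebraic identity.
The upper bound is Taylor's formula on dyadic intervals.
Power laws and mixtures are handled together, and analyticity is not needed.
The same two estimates give a two-sided law for fractional noise that is uniform as the memory strength tends to zero, which Song left open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A linear recurrent layer stores the past in finitely many modes, while an algebraically decaying memory involves every timescale.
\citet[Thm.~1]{song} measured the cost of this mismatch in forecast risk: with $r$ states and any finite context, the best error is $e^{-\Theta(\sqrt r)}$.

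In that proof the rate for the power law comes from outside, on both sides.
The upper rate is taken from a theorem on exponential sums.
The lower rate is taken from the spectrum of an infinite Hankel operator, and is then carried to a finite section, to a low-rank approximation problem, and back to coefficients.
This leads to our question.
\begin{center}
\emph{Can the rate $e^{-\Theta(\sqrt r)}$ be read directly from the coefficients of the target?}
\end{center}
It can, once the coefficients are sampled at the right lags.

\paragraph{Our results.}
We give a self-contained proof of Song's theorem, including its extension to Laplace mixtures, under weaker hypotheses (Thm.~\ref{thm:main}).
The main simplification is in the lower bound.
We choose integers $n_0<\dots<n_r$ with consecutive ratios near $e^{\delta}$.
For an $r$-state kernel $b$, the quadratic form with matrix $[b_{n_k+n_l}]$ vanishes at some nonzero vector.
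For the power law $j^{-\alpha}$, the identity
\begin{equation}
 (n+\lambda)(n'+\lambda)-(n-\lambda)(n'-\lambda)=2\lambda(n+n')
 \label{eq:identity}
\end{equation}
lets us delete all coordinates of that vector but one without increasing the corresponding form.
The deletions cost a factor $e^{-\pi^2/\delta}$, and the surviving diagonal entry costs a factor $e^{-O(r\delta)}$.
The two balance at $\delta=r^{-1/2}$, which explains the square root.

Our constants depend on the target only through an upper and a lower envelope of its mixing density.
As a by-product, fractional noise of strength $d$ needs $\Theta(\log^2(\sigma^2d^2/\tau))$ states, uniformly as $d\to0$ (Thm.~\ref{thm:frac}).

\subsection{Related works}

\paragraph{State complexity in forecast risk.}
The problem, the architecture class, and the law are due to \citet{song}, whose proof is the only earlier one we know.
We keep its two classical starting points: the target is a positive mixture of exponentials, and $r$ states give Hankel rank at most $r$.
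Table~\ref{tab:proofs} lists what is replaced.

\paragraph{Exponential sums.}
Root-exponential upper bounds for power laws are well known \citep{braess,bm05,bm10}.
Our construction is a short combination of two existing ideas.
\citet{koyama} applies Gaussian quadrature to the mixing measure itself, and \citet{kms} compress Hankel matrices by grouping decay rates dyadically and expanding in Taylor series.
For lower bounds, a recent preprint \citep{sharp} obtains the optimal leading term count for sums with real rates, using a test function built from the rates of the candidate.
Song's class also allows complex and unstable eigenvalues, Jordan blocks, and truncation.
Our argument never examines the eigenvalues of the candidate.

\paragraph{Cauchy matrices and geometric nodes.}
The tools in our lower bound are classical.
Nodes with ratio $e^{1/\sqrt r}$, and the integral that controls their product, come from \citet{newman}.
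Identity~\eqref{eq:identity} is the basic step of displacement-structure arguments, which \citet{bt} use to bound singular values from above.
At $\alpha=1$, our inequality~\eqref{eq:deleted} is the lower bound given by the distance formula in M\"untz's theorem \citep{be}.
For $\alpha>1$ it can also be deduced from that formula by the Hadamard-product argument of \citet{oppenheim}.
Our contribution is to apply it to a sparse set of lags, where it replaces the entire operator-theoretic argument.

\begin{table}[t]
\centering
\footnotesize
\begin{tabular}{@{}p{1.1in}p{2.8in}p{1.8in}@{}}
\toprule
Bound & Inputs in \citet{song} & Inputs here \\
\midrule
Upper, power law & the approximation theorem of \citet{bm05,bm10} & existence of Gaussian quadrature, Taylor's formula \\
\addlinespace
Upper, mixtures & holomorphy in a sector, Bernstein ellipses, the Gauss--Jacobi estimate of \citet{baffet} & same proof \\
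\addlinespace
Lower, power law & the asymptotics of \citet{widom}, a finite-section estimate, Weyl's inequality, Eckart--Young & one null vector, identity~\eqref{eq:identity}, one integral comparison \\
\addlinespace
Lower, mixtures & in addition, an operator splitting, a Loewner comparison, Ky Fan's inequality & same proof \\
\bottomrule
\end{tabular}
\caption{The two proofs of the state-complexity law.}
\label{tab:proofs}
\end{table}

\section{Forecast Risk, States, and Targets}
\label{sec:setup}

\subsection{Risk and architecture class}
Let $(X_t)$ be centered and stationary, with spectral density $f_X$ and Bayes forecast $\sum_{j\ge1}a_jX_{t+1-j}$.
Using a kernel $b$ in place of the predictive memory $a$ incurs the excess risk
\begin{equation}
 \cE(b)=\E\Bigl(\sum_{j\ge1}(a_j-b_j)X_{t+1-j}\Bigr)^2
 =\frac1{2\pi}\int_{-\pi}^{\pi}\Bigl|\sum_{j\ge1}(a_j-b_j)e^{-ij\omega}\Bigr|^2f_X(\omega)\dd\omega .
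 \label{eq:risk}
\end{equation}
The spectrum is \emph{regular} if $0<m\le f_X\le M<\infty$.
In that case Parseval's identity gives
\begin{equation}
 m\|a-b\|_2^2\le\cE(b)\le M\|a-b\|_2^2 .
 \label{eq:regular}
\end{equation}
The class $\cA_r$ consists of all kernels
\[
 b_j=u^\top A^{j-1}v\,\mathbf 1\{j\le L\},
\]
where $A$ is a real square matrix of order at most $r$, the vectors $u,v$ are real, and the context $L\ge1$ is finite and arbitrary.
Diagonal $A$ gives sums of at most $r$ exponential modes.
The state complexity is $r^\star(\tau)=\min\{r\ge1:\inf_{b\in\cA_r}\cE(b)\le\tau\}$.

\subsection{Admissible targets}
Call $a$ \emph{admissible} with exponent $\alpha>1$ if
\begin{equation}
 a_j=\int_0^\infty e^{-(j-1)t}w(t)\dd t\qquad(j\ge1)
 \label{eq:mixture}
\end{equation}
for a measurable $w$ such that, with constants $K,\kappa>0$ and $0<\mu\le1$,
\begin{equation}
 0\le w(t)\le Ke^{-\mu t}\quad(t>0),
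 \qquad
 w(t)\ge\kappa t^{\alpha-1}\quad(0<t\le1).
 \label{eq:envelopes}
\end{equation}

The analytic algebraic Laplace-mixture class of \citet[App.~B]{song} has $w(t)=t^{\alpha-1}h(t)$, where $h$ is positive on $[0,\infty)$, holomorphic near the origin and in a sector about the positive axis, and exponentially decaying in that sector.
Every such target is admissible: take $\kappa=\min_{[0,1]}h$, and absorb $t^{\alpha-1}$ into the upper envelope by reducing the decay rate.
The power law $cj^{-\alpha}$ with $c>0$ is the case $h(t)=ce^{-t}/\Gamma(\alpha)$, by Euler's integral
\begin{equation}
 n^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty e^{-nt}t^{\beta-1}\dd t\qquad(n,\beta>0).
 \label{eq:euler}
\end{equation}

\section{State Complexity of Algebraic Memory}
\label{sec:state}

\begin{theorem}[Square-log state complexity]
\label{thm:main}
Suppose the spectrum is regular and $a$ or $-a$ is admissible with exponent $\alpha>1$.
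This includes $a_j=cj^{-\alpha}$ with $c\ne0$ and every analytic algebraic Laplace mixture.
There are $c_1,C_2>0$, depending only on the model, such that for every $r\ge1$,
\begin{equation}
 c_1e^{-(20+4\alpha)\sqrt r}\le\inf_{b\in\cA_r}\cE(b)\le C_2\,2^{-\sqrt{r/2}} .
 \label{eq:main}
\end{equation}
Consequently $r^\star(\tau)=\Theta_\alpha(\log^2(1/\tau))$ as $\tau\to0$.
\end{theorem}

The theorem follows from \eqref{eq:regular} and two estimates on individual coefficients.

\begin{proposition}[Upper bound at every lag]
\label{prop:upper}
Let $a$ be admissible, let $r\ge1$, and put $N=\lfloor\sqrt{r/2}\rfloor$ and $L=2^N$.
There is $b\in\cA_r$, a sum of decaying exponentials with positive weights truncated at context $L$, such that
\[
 |a_j-b_j|\le\frac{4K}{\mu^2\max(j,L)}\qquad(j\ge1).
\]
\end{proposition}

\begin{proposition}[Lower bound at some lag]
\label{prop:lower}
Let $a$ be admissible.
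There is $c_\alpha>0$, depending only on $\alpha$, such that for every $r\ge1$ and $b\in\cA_r$,
\[
 \|a-b\|_\infty\ge c_\alpha\kappa\,e^{-(10+2\alpha)\sqrt r}.
\]
\end{proposition}

Both proofs use on the order of $\sqrt r$ octaves, with on the order of $\sqrt r$ points in each.
The points are decay rates in the upper bound and lags in the lower bound.
The complete argument is in App.~\ref{app:state}.

\section{Fractional Memory and the Short-Memory Boundary}
\label{sec:frac}

For $0<d<1/2$, Gaussian FARIMA$(0,d,0)$ noise with innovation variance $\sigma^2$ has spectral density and predictive memory \citep{hosking}
\[
 f_d(\omega)=\sigma^2|1-e^{-i\omega}|^{-2d},
 \qquad
 a_j(d)=\frac{d\,\Gamma(j-d)}{\Gamma(1-d)\Gamma(j+1)} .
\]
Write $\cE_d$ and $r_d^\star$ for its risk and state complexity.
\citet[Cor.~4 and Thm.~5]{song} proves the square-log law for fixed $d$, and an upper bound uniform in $d$ when $\sigma^2d^4\lesssim\tau\lesssim\sigma^2d^2$.
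A uniform lower bound and the range $\tau\ll\sigma^2d^4$ are left open there.
The two propositions settle both questions.

\begin{theorem}[Uniform fractional law]
\label{thm:frac}
Fix $0<d_0<1/2$.
There are $c,C,c_0>0$, depending only on $d_0$, such that for all $0<d\le d_0$ and $r\ge1$,
\begin{equation}
 c\,\sigma^2d^2e^{-28\sqrt r}\le\inf_{b\in\cA_r}\cE_d(b)\le C\sigma^2d^2e^{-c\sqrt r},
 \label{eq:frac}
\end{equation}
and $r_d^\star(\tau)=\Theta_{d_0}(\log^2(\sigma^2d^2/\tau))$ throughout $0<\tau\le c_0\sigma^2d^2$.
\end{theorem}

The reason is that $a(d)/d$ is admissible with constants independent of $d$.
App.~\ref{app:frac} gives the details.

\section{Discussion and Limitations}
As in the original theorem, the constants multiplying $\sqrt r$ on the two sides of \eqref{eq:main} differ, and we do not identify the optimal one.
We also do not recover Widom's exact asymptotics or the relative-error guarantee of Beylkin and Monz\'on, since the state-complexity law needs neither.
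Song's results on context length, nonlinear stability, and information are separate statements and are not treated here.

\appendix

\section{Proof of the State-Complexity Law}
\label{app:state}

\subsection{Dyadic upper bound}
The only result we quote is the existence of Gaussian quadrature \citep[Secs.~3.3--3.4]{szego}.

\begin{fact}[Gaussian quadrature]
\label{fact:gauss}
Let $w\ge0$ have a finite positive integral over a compact interval $I$, and let $N\ge1$.
There are nodes $t_1,\dots,t_N\in I$ and weights $\gamma_i>0$ such that $\sum_i\gamma_iP(t_i)=\int_IPw$ for every polynomial $P$ of degree less than $2N$.
In particular $\sum_i\gamma_i=\int_Iw$.
\end{fact}

\begin{proof}[Proof of Prop.~\ref{prop:upper}]
Split $[1/L,L]$ into $2N$ intervals of the form $I=[s,2s]$, and apply Fact~\ref{fact:gauss} on each one with $\int_Iw>0$.
This gives at most $2N^2\le r$ nodes in all, and none if $r=1$.
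Summing over them, put
\[
 b_j=\mathbf 1\{j\le L\}\sum_i\gamma_ie^{-(j-1)t_i}.
\]

Fix $j\le L$ and write $y=j-1$.
Let $P$ be the Taylor polynomial of degree $N-1$ of $t\mapsto e^{-yt}$ at the midpoint of $I$.
For $t\in I$,
\[
 |e^{-yt}-P(t)|\le e^{-ys}\frac{(ys/2)^N}{N!}\le2^{-N}=\frac1L ,
\]
because $(ys)^N/N!\le e^{ys}$.
The rule is exact on $P$, so its error on $e^{-yt}$ is at most $(2/L)\int_Iw$.
Adding the two omitted ranges and using \eqref{eq:envelopes},
\[
 |a_j-b_j|\le\frac2L\int_0^\infty w+\int_0^{1/L}w+\int_L^\infty w
 \le\frac{2K}{\mu L}+\frac KL+\frac{Ke^{-\mu L}}{\mu}\le\frac{4K}{\mu^2L}.
\]
For $j>L$ the error is $a_j\le K/(j-1+\mu)\le K/(\mu j)$.
\end{proof}

\subsection{The power law at geometrically spaced lags}
Given $n_0,\dots,n_r>0$, define for $\beta>0$ and $x\in\R^{r+1}$
\begin{equation}
 Q_\beta(x)=\sum_{k,l=0}^r\frac{x_kx_l}{(n_k+n_l)^\beta}
 =\frac1{\Gamma(\beta)}\int_0^\infty\Bigl(\sum_{k=0}^rx_ke^{-n_kt}\Bigr)^2t^{\beta-1}\dd t\ \ge0 ,
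 \label{eq:Q}
\end{equation}
where the second equality is \eqref{eq:euler}.

\begin{lemma}[Deleting coordinates]
\label{lem:delete}
Let $\alpha>1$ and $\delta>0$, and suppose $n_{k+1}\ge e^\delta n_k$ for $0\le k<r$.
For every $x$ and every index $i$,
\[
 Q_\alpha(x)\ge e^{-\pi^2/\delta}\frac{x_i^2}{(2n_i)^\alpha}.
\]
\end{lemma}

\begin{proof}
For $\lambda>0$ put $y_k=x_k/(n_k+\lambda)$ and $x'_k=(n_k-\lambda)y_k$.
Identity~\eqref{eq:identity} gives
\[
 Q_\alpha(x)-Q_\alpha(x')=2\lambda\,Q_{\alpha-1}(y)\ge0 .
\]
Thus multiplying every $x_k$ by $(n_k-\lambda)/(n_k+\lambda)$ does not increase $Q_\alpha$.
Do this with $\lambda=n_l$ for each $l\ne i$ in turn.
Only coordinate $i$ survives, so
\begin{equation}
 Q_\alpha(x)\ge\frac{x_i^2}{(2n_i)^\alpha}\prod_{l\ne i}\Bigl(\frac{n_i-n_l}{n_i+n_l}\Bigr)^2 .
 \label{eq:deleted}
\end{equation}
The factor with index $l$ equals $\exp\{-2\phi(|\log(n_i/n_l)|)\}$, where
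\[
 \phi(s)=\log\frac{1+e^{-s}}{1-e^{-s}}=2\sum_{q=1,3,5,\dots}\frac{e^{-qs}}q
\]
is positive and decreasing on $(0,\infty)$.
We have $|\log(n_i/n_l)|\ge|i-l|\delta$, and each value of $|i-l|$ occurs at most twice.
Hence minus the logarithm of the product is at most
\[
 4\sum_{k\ge1}\phi(k\delta)\le\frac4\delta\int_0^\infty\phi(s)\dd s
 =\frac8\delta\sum_{q=1,3,5,\dots}\frac1{q^2}=\frac{\pi^2}\delta .\qedhere
\]
\end{proof}

\subsection{Lower bound from one vector}
\begin{proof}[Proof of Prop.~\ref{prop:lower}]
Put $\delta=r^{-1/2}$, $n_0=r$, and $n_{k+1}=\lceil e^\delta n_k\rceil$.
Since $\delta n_k\ge1$, we have $n_{k+1}\le(e^\delta+\delta)n_k\le e^{2\delta}n_k$, and therefore $n_r\le re^{2\sqrt r}$.

Let $b\in\cA_r$ have context $L$, and form $B=[b_{n_k+n_l}]_{k,l=0}^r$.
If $L\ge2n_r$, then $B_{kl}=(u^\top A^{n_k-1})(A^{n_l}v)$, so $B$ has rank at most $r$ and is singular.
If $L<2n_r$, then $B_{rr}=0$.
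In either case there is a real vector $x$ with $\max_k|x_k|=1$ and $x^\top Bx=0$.
Write $g(t)=\sum_kx_ke^{-n_kt}$.
By \eqref{eq:mixture} and \eqref{eq:envelopes},
\[
 (r+1)^2\|a-b\|_\infty\ge\sum_{k,l}x_kx_l\,a_{n_k+n_l}
 =\int_0^\infty g(t)^2e^tw(t)\dd t
 \ge\kappa\int_0^1g(t)^2t^{\alpha-1}\dd t .
\]
Equation~\eqref{eq:Q} and Lem.~\ref{lem:delete}, at an index with $|x_i|=1$, give
\[
 \int_0^\infty g(t)^2t^{\alpha-1}\dd t\ge\Gamma(\alpha)(2r)^{-\alpha}e^{-(\pi^2+2\alpha)\sqrt r}.
\]
For $t\ge1$ we have $g(t)^2\le(r+1)^2e^{-2rt}\le(r+1)^2e^{-r}e^{-t}$, so this range contributes at most $\Gamma(\alpha)(r+1)^2e^{-r}$.
Subtracting it,
\[
 \|a-b\|_\infty\ge\kappa\,\Gamma(\alpha)\Bigl\{\frac{e^{-(\pi^2+2\alpha)\sqrt r}}{(r+1)^2(2r)^\alpha}-e^{-r}\Bigr\}.
\]
Since $\pi^2<10$, the right side is at least $\kappa e^{-(10+2\alpha)\sqrt r}$ for all $r\ge r_0$, where $r_0$ depends only on $\alpha$.
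For $r<r_0$ use $\cA_r\subset\cA_{r_0}$.
The claim follows with $c_\alpha=e^{-(10+2\alpha)\sqrt{r_0}}$.
\end{proof}

\subsection{Proof of Thm.~\ref{thm:main}}
\begin{proof}
We use the process only through \eqref{eq:regular}, and $\cA_r=-\cA_r$, so we may assume that $a$ is admissible.
Prop.~\ref{prop:lower} and $\cE(b)\ge m\|a-b\|_\infty^2$ give the lower bound in \eqref{eq:main}, with $c_1=mc_\alpha^2\kappa^2$.
The kernel of Prop.~\ref{prop:upper} satisfies
\[
 \cE(b)\le\frac{16MK^2}{\mu^4}\sum_{j\ge1}\frac1{\max(j,L)^2}\le\frac{32MK^2}{\mu^4L}.
\]
Since $L\ge2^{\sqrt{r/2}-1}$, this is the upper bound, with $C_2=64MK^2/\mu^4$.
Solving \eqref{eq:main} for $r$ gives, for $0<\tau<\min(c_1,C_2)$,
\[
 \frac{\log^2(c_1/\tau)}{(20+4\alpha)^2}\le r^\star(\tau)\le\bigl\lceil2\log_2^2(C_2/\tau)\bigr\rceil .\qedhere
\]
\end{proof}

\section{Proof of the Uniform Fractional Law}
\label{app:frac}

\begin{proof}[Proof of Thm.~\ref{thm:frac}]
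As in \citet{song}, the Beta integral and the reflection formula give
\[
 a_j(d)=\frac{\sin\pi d}\pi\int_0^1x^{j-d-1}(1-x)^d\dd x .
\]
With $x=e^{-t}$ this is \eqref{eq:mixture} for $w(t)=\pi^{-1}\sin(\pi d)\,e^{-t}(e^t-1)^d$.
For $0<d<1/2$ we have $2d\le\sin\pi d\le\pi d$ and $(e^t-1)^d\le e^{t/2}$, while $(e^t-1)^d\ge t^d\ge t$ on $(0,1]$.
Thus \eqref{eq:envelopes} holds with $K=d$, $\mu=1/2$, $\alpha=2$, and $\kappa=2d/(\pi e)$.
Since $f_d\ge\sigma^2/2$, Prop.~\ref{prop:lower} gives the lower bound in \eqref{eq:frac}.

For the upper bound, fix $p>1$ with $2d_0p<1$.
Put $q=2p/(p+1)\in(1,2)$, whose conjugate exponent is $q'=2p/(p-1)$.
With normalized measure on the circle, $f_d\le\sigma^2+f_{d_0}$ gives $\|f_d\|_{L^p}\le C\sigma^2$.
Take $b$ from Prop.~\ref{prop:upper}, so that $\Delta=a(d)-b$ satisfies $|\Delta_j|\le16d/\max(j,L)$, and write $\widehat\Delta(\omega)=\sum_j\Delta_je^{-ij\omega}$.
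H\"older's inequality in \eqref{eq:risk}, followed by the Hausdorff--Young inequality $\|\widehat\Delta\|_{L^{q'}}\le\|\Delta\|_q$, gives
\[
 \cE_d(b)\le\|f_d\|_{L^p}\|\widehat\Delta\|_{L^{q'}}^2\le C\sigma^2\|\Delta\|_q^2\le C'\sigma^2d^2L^{-2/q'},
\]
with constants depending only on $d_0$.
Inserting $L\ge2^{\sqrt{r/2}-1}$ completes \eqref{eq:frac}.

Solving \eqref{eq:frac} for $r$ bounds $\sqrt{r_d^\star(\tau)}$ above and below by positive multiples of $\log(\sigma^2d^2/\tau)$, up to additive constants depending only on $d_0$.
These constants are absorbed when $\tau\le c_0\sigma^2d^2$ with $c_0$ small enough.
\end{proof}

\end{document}
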